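# Shortest path with acceleration constraints: a short proof of the approximation guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract** In the Bounded Acceleration Shortest Path Problem (BASP) a vehicle must travel in minimum time between two nodes of a graph, starting and ending at rest, under speed and acceleration bounds that are constant on each arc. Ardizzoni, Consolini, Laurini and Locatelli showed that a $(1+\epsilon)$-approximation is obtained by restricting the squared speeds at the nodes to the multiples of a suitable step $h$. We give a short proof of their theorem, based on scaling the squared speeds before rounding them. Let $\ell_{\min}>0$ be the smallest arc length and $a_{\min}>0$ the smallest magnitude of an acceleration or deceleration bound. We prove that, for $h\le a_{\min}\ell_{\min}/3$, the relative error is at most $3h/(a_{\min}\ell_{\min})$, and that the constant 3 cannot be lowered. The original theorem follows, with its original step.

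**Keywords** Shortest path · Speed planning · Approximation algorithms · Rounding

## 1 Introduction

Let $G=(V,A)$ be a directed graph with $n$ nodes and $m$ arcs, and let $o\ne d$ be two of its nodes. The Shortest Path Problem (SPP) asks for a path of least total cost from $o$ to $d$. For nonnegative costs, Dijkstra's algorithm with Fibonacci heaps solves it in $O(m+n\log n)$ operations [5]. Among its many variants, some add resource constraints [6], while others let the cost of an arc depend on the time at which the arc is entered [8].

In the Bounded Acceleration SPP (BASP), studied by Ardizzoni, Consolini, Laurini and Locatelli [2, 3] in connection with automated warehouses, the cost of an arc depends on the speeds at its two ends. In [2] these authors prove that BASP is NP-hard and propose an approximation algorithm, which discretizes the squared speeds at the nodes with a step $h$ and solves an SPP on an extended graph (see also [1, Sect. 1.5]). Their main theorem [2, Theorem 5.1] gives an explicit constant $C$, depending on the data, such that the step $h=C\epsilon$ guarantees relative error at most $\epsilon\in(0,1)$. It also bounds the resulting running time.

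The proof in [2], which is the only one we know, has three parts. First, the optimal continuous and discrete speeds along a path are described by forward and backward recursions, using earlier results on speed planning, and the rounding error is followed through these recursions (Lemmas 5.1 and 5.2, Appendix B). Second, since this error accumulates, the number of arcs of an optimal path is bounded (Lemma 5.3). Third, the time lost on an arc is estimated by splitting the arc at the switching points of two speed profiles (Lemma 5.4, Appendix C).

In this paper we replace all three parts by one rounding rule and two elementary integrals. We multiply the squared speeds by a factor slightly smaller than one, and round each of them up, unless a speed limit forces us to round down. The scaling leaves enough slack to round the nodes independently. The time lost at a node is then a small fraction of the time spent on the two adjacent arcs. Hence we need no description of optimal speeds, no bound on the number of arcs, and no comparison of switching points. The resulting estimate is also stronger, since it depends neither on the speed limits nor on the length of the path.

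The algorithm, its operation count and the plan of comparing the two problems along a fixed path are taken from [2]. Slowing a trajectory down, so that a trajectory on a grid can follow it, is a known device in kinodynamic planning: see Donald, Xavier, Canny and Reif [4], Reif and Tate [9] and, for time scaling itself, Hollerbach [7]. Our contribution is its use for BASP, together with the rounding rule and the local error estimate.

Section 2 lists the problem data and Sect. 3 defines the traveling times. Section 4 recalls the algorithm, proves the theorem and discusses the tightness of the estimate.

## 2 Problem description

Each arc $e\in A$ has:

- a length $\ell_e>0$;
- a bound $w^{\max}_e>0$ on the squared speed;
- bounds $a^{\min}_e<0<a^{\max}_e$ on the acceleration.

We denote by $\mathcal P_{od}$ the set of directed paths from $o$ to $d$, which is assumed nonempty. Paths may repeat nodes and arcs. The vehicle leaves $o$ at rest and must arrive at $d$ at rest as early as possible. As in [2], we set

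$$
\ell_{\min}=\min_{e\in A}\ell_e,\qquad a_{\min}=\min_{e\in A}\min\{a^{\max}_e,|a^{\min}_e|\},\qquad \bar W=\max_{e\in A}w^{\max}_e .
$$

## 3 Traveling times along arcs and paths

We use the formulation of [2, Sect. 3]. The derivative of the squared speed with respect to position is twice the acceleration. Thus a pair $(w,z)$ of initial and final squared speeds is *feasible* for arc $e$ when

$$
0\le w,z\le w^{\max}_e,\qquad z-w\le 2a^{\max}_e\ell_e,\qquad w-z\le 2|a^{\min}_e|\ell_e. \tag{1}
$$

The fastest squared speed profile with these end values is

$$
f(s)=\min\left\{w^{\max}_e,\ w+2a^{\max}_e s,\ z+2|a^{\min}_e|(\ell_e-s)\right\},\qquad s\in[0,\ell_e], \tag{2}
$$

and its traveling time is $c_e(w,z)=\int_0^{\ell_e}f(s)^{-1/2}\,ds$.

Let $P\in\mathcal P_{od}$ consist of the arcs $e_1,\dots,e_p$, and number its successive nodes $0,\dots,p$. A vector $\mathbf w=(w_0,\dots,w_p)$ is *feasible* for $P$ if $w_0=w_p=0$ and each pair $(w_{j-1},w_j)$ is feasible for $e_j$. Its traveling time is

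$$
t(\mathbf w)=\sum_{j=1}^p c_{e_j}(w_{j-1},w_j).
$$

Let $T(P)$ be the minimum of $t(\mathbf w)$ over the feasible vectors. BASP asks for a path $P^*\in\mathcal P_{od}$ minimizing $T(P)$.

## 4 Approximation algorithm

Given $h>0$, let $\Omega_h$ be the set of multiples of $h$ in $[0,\bar W]$. Let $T^h(P)$ be the minimum of $t(\mathbf w)$ over the feasible vectors with all entries in $\Omega_h$.

The algorithm of [2] builds an extended graph on the node set $V\times\Omega_h$ (isolated nodes may be discarded). For each $e=(i,j)\in A$ and each pair $(w,z)\in\Omega_h^2$ feasible for $e$, this graph has an arc from $(i,w)$ to $(j,z)$ with cost $c_e(w,z)$. Its paths from $(o,0)$ to $(d,0)$ are exactly the paths in $\mathcal P_{od}$ equipped with a feasible vector with entries in $\Omega_h$. Dijkstra's algorithm therefore returns a path $P^h$ minimizing $T^h(P)$, together with its speeds. As in [2], we count arithmetic operations and square roots at unit cost.

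**Proposition 4.1** *With $K=\lceil \bar W/h\rceil$, the algorithm runs in time $O(mK^2+nK\log(nK))$.*

*Proof* Since $|\Omega_h|\le 2K$, the extended graph has at most $2nK$ nodes and $4mK^2$ candidate arcs. Testing (1) and computing $c_e$ take constant time, because (2) has at most three linear pieces. The bound of [5] recalled in Sect. 1 gives the result. □

We turn to the error. Assume that

$$
\delta:=\frac{h}{a_{\min}\ell_{\min}}\le\frac13,
$$

and fix any path $P\in\mathcal P_{od}$ and any vector $\mathbf w$ feasible for it. As observed in [2], simply rounding $\mathbf w$ down may violate the acceleration bounds. We define instead a vector $\boldsymbol\omega$ as follows. Set $\omega_0=\omega_p=0$. For $0<k<p$, let $M_k=\min\{w^{\max}_{e_k},w^{\max}_{e_{k+1}}\}$, and obtain $\omega_k$ by this rule:

> Round $(1-\delta)w_k$ up to a multiple of $h$ if the result is at most $M_k$. Otherwise, round it down.

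**Lemma 4.1** *The vector $\boldsymbol\omega$ is feasible for $P$ and has its entries in $\Omega_h$.*

*Proof* For $0<k<p$ we have $0\le w_k\le M_k$, so the rule gives $0\le\omega_k\le M_k$. Rounding moves each entry by at most $h$. On the arc $e=e_j$ we have $h\le\delta a^{\max}_e\ell_e$, and therefore

$$
\omega_j-\omega_{j-1}\le(1-\delta)(w_j-w_{j-1})+2h\le 2(1-\delta)a^{\max}_e\ell_e+2\delta a^{\max}_e\ell_e=2a^{\max}_e\ell_e .
$$

The same computation gives $\omega_{j-1}-\omega_j\le 2|a^{\min}_e|\ell_e$. □

**Proposition 4.2** *If $0<h\le a_{\min}\ell_{\min}/3$, then every $P\in\mathcal P_{od}$ satisfies*

$$
T^h(P)\le\left(1+\frac{3h}{a_{\min}\ell_{\min}}\right)T(P).
$$

*Proof* By Lemma 4.1, it suffices to show that $t(\boldsymbol\omega)\le(1+3\delta)\,t(\mathbf w)$. Let $f_j$ be the profile (2) of $\mathbf w$ on $e_j$, and let $t_j$ be its traveling time.

Consider a node $k$ with $0<k<p$ and an adjacent arc $e_j$, $j\in\{k,k+1\}$. The value $w_k$ enters $f_j$ through one term, $w_k+2\alpha r$. Here $r$ is the distance from node $k$ along the arc, and $\alpha\ge a_{\min}$ equals $|a^{\min}_{e_j}|$ if $j=k$ and $a^{\max}_{e_j}$ if $j=k+1$. Regarding $f_j$ as a function of $r$, and writing $[x]_+=\max\{x,0\}$, define

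$$
D_{k,j}=\int_0^{\ell_{e_j}}\left[\frac1{\sqrt{\omega_k+2\alpha r}}-\frac1{\sqrt{f_j}}\right]_+dr .
$$

On $e_j$, the integrand of $t(\boldsymbol\omega)$ is the largest of the inverse square roots of the three terms in (2). A term coming from the speed limit, or from node $0$ or $p$, is the same for $\boldsymbol\omega$ as for $\mathbf w$, so its inverse square root is at most $1/\sqrt{f_j}$. The excess of each other term over $1/\sqrt{f_j}$ is the integrand of the corresponding $D_{k,j}$. Hence

$$
t(\boldsymbol\omega)\le t(\mathbf w)+\sum_{k=1}^{p-1}(D_{k,k}+D_{k,k+1}).
$$

Since each arc has two ends, it remains to prove that

$$
D_{k,k}+D_{k,k+1}\le\tfrac32\,\delta\,(t_k+t_{k+1}),\qquad 0<k<p. \tag{3}
$$

*Node $k$ was rounded up.* On both adjacent arcs, $\omega_k+2\alpha r\ge(1-\delta)(w_k+2\alpha r)\ge(1-\delta)f_j$. Thus

$$
D_{k,j}\le\left(\frac1{\sqrt{1-\delta}}-1\right)t_j\le\frac{\delta}{1-\delta}\,t_j\le\tfrac32\,\delta\,t_j,
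$$

which gives (3).

*Node $k$ was rounded down.* Put $u=\sqrt{\omega_k}$ and $v=\sqrt{M_k}$. Rounding up was not allowed, so $0\le v^2-u^2<h$, and hence $v-u\le h/v$. One of the two adjacent arcs has speed limit $v$. On this arc $f_j\le v^2$, so that $t_j\ge\ell_{\min}/v$ and

$$
D_{k,j}\le\int_0^{(v^2-u^2)/(2\alpha)}\left(\frac1{\sqrt{u^2+2\alpha r}}-\frac1v\right)dr=\frac{(v-u)^2}{2\alpha v}\le\frac{v-u}{2a_{\min}} .
$$

On the other arc $f_j\le w_k+2\alpha r\le v^2+2\alpha r$, so that

$$
D_{k,j}\le\int_0^{\infty}\left(\frac1{\sqrt{u^2+2\alpha r}}-\frac1{\sqrt{v^2+2\alpha r}}\right)dr=\frac{v-u}{\alpha}\le\frac{v-u}{a_{\min}} .
$$

Adding the two bounds, we obtain (3) again:

$$
D_{k,k}+D_{k,k+1}\le\frac{3h}{2a_{\min}v}=\tfrac32\,\delta\,\frac{\ell_{\min}}{v}\le\tfrac32\,\delta\,(t_k+t_{k+1}).\qquad\square
$$

To state the theorem, we recall the constant of [2, Eq. (12)]:

$$
C=\left[\left(\frac{\ell(P_{\rm SPP})}{\sqrt{\bar w}}+2\frac{\sqrt{\bar w}}{a_{\min}}\right)^2\frac{3\bar W^{3/2}}{\ell_{\min}^3a_{\min}\sqrt{\bar w}}\right]^{-1}. \tag{4}
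$$

Here $\ell(P_{\rm SPP})$ is the least total length of a path in $\mathcal P_{od}$. The number $\bar w$ is the smallest of the values $\min\{w^{\max}_e,|a^{\min}_e|\ell_e\}$, for $e$ leaving a node of $V\setminus\{o,d\}$, and $\min\{w^{\max}_e,a^{\max}_e\ell_e\}$, for $e$ entering such a node. The definition of $C$ presupposes that at least one such arc exists. We use only the evident inequalities $\ell(P_{\rm SPP})\ge\ell_{\min}$ and $0<\bar w\le\bar W$.

**Theorem 4.1** *Let $\epsilon\in(0,1)$ and $0<h\le\epsilon\,a_{\min}\ell_{\min}/3$. Then*

$$
\frac{T^h(P^h)}{T(P^*)}\le1+\epsilon,
$$

*and the approximation algorithm runs in time*

$$
O\left(\left\lceil\frac{\bar W}{h}\right\rceil^2m+\left\lceil\frac{\bar W}{h}\right\rceil n\log\left(\left\lceil\frac{\bar W}{h}\right\rceil n\right)\right).
$$

*In particular, both conclusions hold for $h=C\epsilon$, with $C$ as in (4).*

*Proof* By Proposition 4.2, $T^h(P^h)\le T^h(P^*)\le(1+\epsilon)T(P^*)$. The running time is given by Proposition 4.1. Finally, the step $h=C\epsilon$ is admissible because

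$$
\frac1C\ge\frac{\ell_{\min}^2}{\bar w}\cdot\frac{3\bar W^{3/2}}{\ell_{\min}^3a_{\min}\sqrt{\bar w}}=\frac{3}{a_{\min}\ell_{\min}}\left(\frac{\bar W}{\bar w}\right)^{3/2}\ge\frac3{a_{\min}\ell_{\min}} .\qquad\square
$$

**Remark 4.1** The case $h=C\epsilon$ is Theorem 5.1 of [2]. The ceilings are left implicit in that statement, and they affect the order of the bound only when $h>\bar W$. The largest step allowed by Theorem 4.1 exceeds $C\epsilon$ by a factor of at least $(\ell(P_{\rm SPP})/\ell_{\min})^2(\bar W/\bar w)^{3/2}$. As in [2], the running time is polynomial in the graph size, in $1/\epsilon$ and in ratios of the numerical data. It need not be polynomial in the encoding length of the data.

### 4.1 Tightness of the error estimate

The next result is not needed for Theorem 4.1. Its proof is in Appendix A.

**Proposition 4.3** *The factor 3 in the error bound of Proposition 4.2 cannot be replaced by a smaller constant, even when $G$ is a path of three arcs with equal lengths and equal acceleration bounds.*

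## 5 Conclusions

We gave a direct proof of the approximation theorem of [2]. Once the squared speeds are scaled, they can be rounded node by node, and the time lost at each node can be charged to the two adjacent arcs. For positive arc lengths and bounds that are constant on each arc, this shows that the step $\epsilon\,a_{\min}\ell_{\min}/3$ guarantees relative error at most $\epsilon\in(0,1)$, whatever the size of the graph and the speed limits.

## Appendix

### A Proof of Proposition 4.3

Let $0<v<1$. Take a path $P$ of three arcs, each with length 1 and acceleration bounds $\pm1$, and with squared speed limits $2$, $v^2$, $2$, in this order. Then $a_{\min}\ell_{\min}=1$. Let $h=v^2(1+v)$, which is at most $1/3$ for small $v$.

Since $h>v^2$, a discretized solution must stop at both inner nodes. Each outer arc then takes time 2 and the middle arc takes time $1/v+v$, so

$$
T^h(P)=\frac1v+4+v .
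$$

On the other hand, the feasible vector $(0,v^2,v^2,0)$ gives

$$
T(P)\le\frac1v+2\left(2\sqrt{1+v^2/2}-v\right)\le\frac1v+4-2v+v^2\le\frac1v+4 .
$$

Therefore

$$
\frac1h\left(\frac{T^h(P)}{T(P)}-1\right)\ge\frac{3v-v^2}{h\,(1/v+4)}=\frac{3-v}{(1+v)(1+4v)},
$$

and the right-hand side tends to 3 as $v\to0$. □
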